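# Inferring the System Graph of a Black-Box ReBAC System: A Dichotomy for Probing Regular Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relationship-based access control (ReBAC) system decides requests from a policy and a graph of relationships. Black-box methods for learning such a system assume that the graph is given. We determine how many yes/no access requests are needed to infer it. Our learner knows the $n$ entities and may attach temporary relationships to each request. It must find a graph that gives the same decision as the hidden one on every such request. The policy is any fixed, known, non-constant Boolean combination of regular conditions on the directed paths from requester to resource.

For graphs with at most $m$ edges, where $n\le m\le n^{2-\delta}$ for a fixed $\delta>0$, we prove that the optimal number of requests is either $\Theta(m\log n)$ or $\Theta(n^2)$. It is decidable which case holds, and the quadratic case requires the policy to mention a one-edge pattern. Our algorithm is deterministic, runs in time polynomial in $n$, and uses no equivalence oracle. The lower bounds also hold for randomized learners. Only requests are counted, and a request may carry $O(n)$ temporary edges. For a finite rule list with a known bound on rule length, the policy may be unknown as well, and the cost depends polynomially on its size.

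**CCS Concepts:** • Security and privacy → Access control; • Theory of computation → Query learning.

**Additional Key Words and Phrases:** Relationship-based access control, graph reconstruction, probing, regular path queries

## 1 INTRODUCTION

An auditor of a ReBAC system wants to know who can access what, and how this would change if new relationships were created. The policy alone does not settle either question. Most of the information lies in the system graph, which records ownership, membership, delegation and similar relationships. The graph that is actually enforced may be spread over several components and may differ from any exported copy. It is also sensitive, so its owner should know how quickly access decisions disclose it.

Iyer and Masoumzadeh [12] initiated the active learning of ReBAC systems, with the aim of avoiding an exhaustive exploration of the access space. Their framework relies on two resources. Its mapper is handed the system graph, whose automated inference they leave as future work. Its exact equivalence oracle examines every pair of a user and a resource.

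Without the graph, ordinary requests cannot avoid quadratic cost (Proposition 2). We therefore allow *probing*: the learner may supply additional relationships with a request, but it cannot read or remove existing ones. Probing is an established model in trust management [5, 10]. It allows many pairs to be tested at once, but it makes a decision harder to attribute. Under a recursive policy, a few edges may generate quadratically many permissions through long, overlapping paths. A learner that pays for each permission it discovers is still quadratic. We show how to pay only for the underlying edges.

Our contributions are as follows. We define exact graph inference for Boolean combinations of regular path conditions, a class that includes recursion, conjunctive rules and deny rules (Section 3). For every fixed non-constant policy in this class, and for $n\le m\le n^{2-\delta}$, we show that the request complexity is $\Theta(m\log n)$ or $\Theta(n^2)$ (Section 4). The main algorithmic step recovers a reachability structure from ambiguous pooled observations at logarithmic cost per vertex and edge (Section 5). A mapper reduces every policy in the class to this step (Section 6). We prove matching lower bounds and decide which case applies (Section 7). Finally, for rule lists on the near-linear side, we learn the policy and the graph together, given only the entities, the labels and a bound on rule length (Section 8).

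## 2 BACKGROUND AND RELATED WORK

**Policy Mining and Policy Learning.** ReBAC miners derive rules from permissions and relationship data [6, 11]. The learner of [12] adapts Angluin's $L^*$ algorithm [2] to infer a finite set of patterns on a known, unmodified graph. We infer the graph itself. Our learner has less knowledge than theirs and more power, since it can probe.

**Probing and Sybil Attacks.** Gurevich and Neeman [10] observed that credentials submitted with a request can expose confidential facts. Becker [5] studied which facts are detectable in this way. Our probes and our notion of equivalence follow this line of work. Fong [8] studied the related use of fake identities to gain access. The contextual tuples of OpenFGA [14] are a deployed form of probing, with a limit on probe size. To our knowledge, tight bounds on the number of probes needed to recover a relationship graph were not known.

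**Graph Reconstruction.** Angluin and Chen [4] learn a graph with $O(\log n)$ queries per edge, where a query asks whether a vertex set contains an edge. Those queries see edges directly. Angluin, Aspnes and Reyzin [3] learn influence networks with $\Theta(n^2)$ queries that may activate or suppress vertices. With pairwise reachability queries, near-linear bounds are known for bounded-degree trees and shallow almost-trees, whereas general sparse graphs need $\Omega(n^2)$ queries [1, 13, 15]. Our bounds hold for arbitrary labeled graphs, including cyclic ones.

We use two standard tools: binary splitting from group testing [7] and path-based depth-first search [9]. They suffice for plain reachability with pooled targets. For a general policy, an observation does not identify the automaton state that caused it. Lemmas 4 and 5 overcome this obstacle without any loss in the dependence on $n$ and $m$.

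## 3 PROBING MODEL: POLICIES, REQUESTS & EQUIVALENT GRAPHS

### 3.1 Reference Model

Let $\Sigma$ be a finite set of labels. A *graph* is a finite set of directed edges $(x,a,y)$ with $a\in\Sigma$. Paths may repeat vertices and edges. We write $\Gamma(x,y)\subseteq\Sigma^*$ for the set of labels of paths from $x$ to $y$ in a graph $\Gamma$. It contains the empty word $\varepsilon$ exactly when $x=y$. We abbreviate $\Gamma\cup\{e\}$ to $\Gamma+e$.

**Definition 1 (Regular Policy).** A *regular policy* is given by regular languages $L_1,\dots,L_k\subseteq\Sigma^+$ and a Boolean function $f$. It maps a set of words $X$ to
$$F(X)=f\big([X\cap L_1\ne\emptyset],\dots,[X\cap L_k\ne\emptyset]\big),$$
where 1 means PERMIT. The *path policy* $L$ is the special case $F(X)=[X\cap L\neq\emptyset]$. A *rule list* is a path policy with $L$ finite.

**Example 1 (Policies).** The medical records policy of [12] is the rule list {*owns*, *treats.owns*, *assists.treats.owns*}. The requirement that both *friend.owns* and *friend.owns.hasComment* match is a regular policy. So is "permit on *member*$^+$.*viewer* unless *member*$^+$.*blocked* matches."

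The hidden *system graph* $G$ has $m$ edges on a known set $V$ of $n\ge2$ entities. Vertices outside $V$ are *fresh*.

**Definition 2 (Request and Inference).** A *request* $(H,u,r)$ consists of a graph $H$, called the *probe*, a requester $u$ and a resource $r$. Their vertices may be entities or fresh. The answer is $F((G\cup H)(u,r))$. Two graphs are *equivalent* if they give the same answer to every request. A learner *infers* $G$ if it outputs an equivalent graph on $V$.

An inferred graph gives the entire access matrix, by taking $H=\emptyset$. It also remains correct after any addition of relationships. We impose no typing constraints on requests, and policies do not traverse edges backward.

### 3.2 Redundant and Silent Edges

An edge $e$ *changes* a request for $G$ if $G$ and $G+e$ answer that request differently.

**Definition 3 (Redundant and Silent Edges).** An edge $e=(x,a,y)$ on $V$ is *redundant* for $G$ if it changes no request. It is *silent* for $G$ if it changes no request $(H,u,r)$ with $(u,r)\ne(x,y)$. The *closure* $\overline G$ is the set of redundant edges.

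**Definition 4 (Shielding Policy).** A policy is *shielding* if, for some graph $G$, there is a silent, non-redundant edge $(x,a,y)$ such that $x\neq y$ and $G$ has no edge between $x$ and $y$ in either direction.

Informally, a shielding policy admits a direct relationship that can be noticed only by asking about its own two endpoints. The rule list {*owns*} is shielding. The medical records policy is not (Example 3).

## 4 BLACK-BOX GRAPH INFERENCE ARCHITECTURE

### 4.1 Preliminaries

**Lemma 1 (Adding Edges).**

(a) *Adding to $G$ any set of silent edges, none of them from $u$ to $r$, preserves the answer to every request $(H,u,r)$.*

(b) *The closure $\overline G$ contains $G$ and is equivalent to $G$. Equivalent graphs on $V$ have the same closure.*

*Proof.* Add the edges one at a time, treating those already added as part of the probe. This proves (a) and the equivalence in (b). Edges of $G$ are trivially redundant. If $G$ and $G'$ are equivalent, so are $G+e$ and $G'+e$, since $e$ can be placed in the probe. Hence $G$ and $G'$ have the same redundant edges. □

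Fix a morphism $h$ from $\Sigma^*$ to a finite monoid that recognizes every $L_i$. Then $F(X)$ depends only on $h(X)$. Let $S$ contain one nonempty word for each element of $h(\Sigma^+)$.

To *draw* a nonempty word from $x$ to $y$ is to add a path with that label and with new, fresh interior vertices. A *basic probe* on a vertex set $T$ draws some words of $S$ between vertices of $T$, each word at most once per ordered pair. For bounded $|T|$ there are $O(1)$ basic probes. Unless stated otherwise, constants may depend on $F$.

A *fresh sink* is a fresh vertex with no outgoing edge, and a *fresh origin* is one with no incoming edge. The *profile* of $(x,y)$ in $G$ consists of the four sets $h(G(t,t'))$ with $t,t'\in\{x,y\}$.

**Lemma 2 (Locality).** *Let $e=(x,a,y)$.*

(a) *If $e$ changes $(H,u,r)$, then it changes $(H',u,r)$ for some basic probe $H'$ on $\{x,y,u,r\}$.*

(b) *If $e$ changes $(H,u,r)$ and $r\ne y$, then it changes a request from $u$ to a fresh sink. Symmetrically, a requester $u\ne x$ can be replaced by a fresh origin.*

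(c) *For $x\ne y$, whether $e$ is silent and whether it is redundant depend only on $a$ and the profile of $(x,y)$. Both properties are decidable when $G$ is given.*

*Proof.* (a) For $t,t'\in\{x,y,u,r\}$, let $H'$ draw $s\in S$ from $t$ to $t'$ whenever $G\cup H$ has a nonempty path from $t$ to $t'$ with image $h(s)$. A path from $u$ to $r$ in $(G\cup H)+e$ can be cut at its uses of $e$, and its nonempty pieces replaced by drawn words. Conversely, each drawn word can be replaced by a path in $G\cup H$. Both replacements preserve the image under $h$. Thus $H$ and $H'$ give the same answer, both with and without $e$.

(b) Take a new vertex $r'$, and add $(z,b,r')$ to the probe for every edge $(z,b,r)$ of $G\cup H$. Since $e$ does not enter $r$, the nonempty paths from $u$ to $r$ and from $u$ to $r'$ have the same labels, with or without $e$.

(c) Fix fresh vertices $u^*$ and $r^*$. By (b) and then (a), it suffices to examine requests with $u\in\{x,u^*\}$, $r\in\{y,r^*\}$ and a basic probe on $\{x,y,u^*,r^*\}$. For silence we omit the pair $(x,y)$. In these finitely many requests, every maximal segment of a path inside $G$ starts and ends in $\{x,y\}$. The answers, with or without $e$, therefore depend only on $a$ and the profile. □

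### 4.2 Main Result and Workflow

**Theorem 1 (Dichotomy for System Graph Inference).** *Fix a non-constant regular policy $F$ and $0<\delta<1$. Consider a learner that knows $F$ and $V$ and must infer every graph with at most $m$ edges, where $n\le m\le n^{2-\delta}$. The optimal worst-case number of requests is*
$$\Theta(m\log n)\ \text{ if $F$ is not shielding},\qquad \Theta(n^2)\ \text{ if $F$ is shielding}.$$
*It is decidable which case holds. The lower bounds apply to randomized learners with success probability $2/3$. The upper bounds are attained by a deterministic algorithm that is not given $m$, uses probes with $O(n)$ edges, and outputs $\overline G$ in time polynomial in $n$. If $F$ is not shielding, it makes $O((n+m)\log n)$ requests for every $m$.*

The algorithm has three components. The *learner* solves an abstract reconstruction problem (Section 5). The *mapper* translates its queries into access requests and finds all silent edges (Section 6). The *resolver* determines which silent edges are redundant (Section 7.1).

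## 5 LEARNER: RECOVERING ROWS FROM POOLED QUERIES

### 5.1 Inference Model

In this section, $S$ is any set of $\tau\ge1$ elements, and all constants are absolute.

**Definition 5 (Row System).** A *test* is a pair $(y,s)\in V\times S$, and its *site* is $y$. There is a known set of *sources*, each located at a site, with at most $\kappa$ sources per site. Each source $\alpha$ has a known *own set* $o(\alpha)$ of tests at its site.

The sources are joined by $\mu$ hidden arcs. The *row* $\rho(\alpha)$ is the union of $o(\gamma)$ over all sources $\gamma$ reachable from $\alpha$, including $\alpha$. A *row union* is a union of zero or more rows. We require *absorption*: for every source $\gamma$ and every row union $Z$,
$$o(\gamma)\subseteq Z\quad\Longrightarrow\quad\rho(\gamma)\subseteq Z .$$
A *pool query* $(\alpha,T)$ asks whether $\rho(\alpha)$ meets a set $T$ of tests.

**Example 2 (Ambiguous Tests).** Suppose every site has three sources, with own sets $\{1\}$, $\{2\}$ and $\{1,2\}$. A row may contain test 1 at half of the sites and test 2 at the others, all because it reaches the third source of a single hub. To recognize the hub, we must find a site where both tests are present. A pool query cannot express this conjunction.

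**Theorem 2 (Row Recovery).** *All rows of a row system can be found deterministically, in polynomial time, with*
$$O\big((\kappa^2\tau n+\tau\mu)(\tau+\log n)\big)$$
*pool queries.*

We use two primitives.

- To *read* $\rho(\alpha)$ at a site, query the $\tau$ tests at that site individually.
- For a known set $Z$ of tests, $\mathrm{Escape}(\alpha,Z)$ either reports that $\rho(\alpha)\subseteq Z$ or returns a source $\gamma$ with $o(\gamma)\subseteq\rho(\alpha)$ and $o(\gamma)\not\subseteq Z$.

Escape uses binary splitting to find a site where $\rho(\alpha)$ has a test outside $Z$, and then reads that site. A suitable $\gamma$ exists there because rows are unions of own sets. The cost is $O(\tau+\log n)$ queries.

We first sort the rows compatibly with inclusion, without learning them. We then learn them from smaller to larger.

### 5.2 Sorting the Rows

**Lemma 3 (Levels).** *Let $U$ be a set of sites, and let $D$ be a row union that is known at these sites. With at most $2\kappa|U|$ calls to Escape, one can find row unions $D=Z_0\subset\dots\subset Z_t$, each known on $U$, with the following properties. Every source $\alpha$ on $U$ has a* level, *the least $i$ with $o(\alpha)\subseteq Z_i$. If $\alpha$ and $\beta$ have the same level $i\ge1$, then*
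$$o(\beta)\subseteq Z_{i-1}\cup\rho(\alpha).\tag{1}$$

*Proof.* Let $Z$ be the last union constructed. Call a source on $U$ *live* if its own set is not contained in $Z$. Write $\alpha\rightsquigarrow\beta$ if $o(\beta)\subseteq Z\cup\rho(\alpha)$. By absorption, this is equivalent to $\rho(\beta)\subseteq Z\cup\rho(\alpha)$. The relation is therefore reflexive and transitive, and it persists as $Z$ grows.

Following [9], keep a stack of disjoint nonempty groups of live sources. The invariant is that $\alpha\rightsquigarrow\beta$ whenever $\beta$ is in the group of $\alpha$ or in a higher group. If the stack is empty, push any live source as a group, or stop if there is none.

Otherwise, let $J$ be the top group and choose $\alpha\in J$. Form the known set
$$O=\big(Z\cap(U\times S)\big)\cup\bigcup_{\beta\in J}o(\beta),$$
which is contained in $Z\cup\rho(\alpha)$. Look for a live $\gamma\notin J$ with $o(\gamma)\subseteq O$. This needs no query. If there is none, call $\mathrm{Escape}(\alpha,\,O\cup((V\setminus U)\times S))$.

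A source $\gamma$ found in either way is live, lies outside $J$, and satisfies $\alpha\rightsquigarrow\gamma$. If it is on the stack, merge its group with all higher groups. Otherwise push it as a new group. The invariant is preserved.

If no source is found, then $Z\cup\rho(\alpha)$ equals $O$ on $U$. Take this as the next union and pop $J$. The sources that cease to be live are exactly those in $J$. They form the next level, and the invariant gives (1).

Each source is pushed at most once, and every other step reduces the number of groups. There are thus at most $2\kappa|U|$ steps. □

Different rows can share a level. However, (1) forces a row at that level to contribute at the site of every source at that level. Algorithm 1 uses this fact to make progress on all of them at once.

**ALGORITHM 1: Sort$(A,D)$**

*Input:* A set $A$ of sources, whose sites form the set $U$, and a row union $D$, known on $U$, with $D\subseteq\rho(\alpha)$ for every $\alpha\in A$.

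1. Compute the levels of Lemma 3. Output the members of $A$ at level 0, if any, as one class.
2. For each level $i\ge1$ that occurs in $A$, in increasing order:
   - (a) Choose a source $\beta$ at level $i$, with site $y$. Read $\rho(\alpha)$ at $y$ for every $\alpha\in A$ at level $i$.
   - (b) Partition these sources by the set $T$ that was read. Order the parts by nondecreasing $|T|$.
   - (c) For each part $A'$ in this order, choose a source $\gamma$ at $y$ with $o(\gamma)\subseteq T$ and $o(\gamma)\not\subseteq Z_{i-1}$. Read $\rho(\gamma)$ at the sites of $A'$, and call Sort$(A',D\cup\rho(\gamma))$.

**Lemma 4 (Sorting).** *When called on all sources with $D=\emptyset$, Algorithm 1 lists the classes of sources with equal rows. A class precedes every class whose row strictly contains its own. The algorithm makes $O(\kappa^2\tau n(\tau+\log n))$ queries.*

*Proof.* We first check step 2(c). By (1), $o(\beta)\subseteq Z_{i-1}\cup T$, so $T\not\subseteq Z_{i-1}$. Since $T$ is a union of own sets, $\gamma$ exists. For $\alpha\in A'$, absorption gives $\rho(\gamma)\subseteq\rho(\alpha)\subseteq Z_i$. Hence the recursive input is valid and $\gamma$ has level $i$.

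Now apply (1) to $\gamma$ and any $\alpha\in A'$. It gives $o(\alpha)\subseteq Z_{i-1}\cup\rho(\gamma)$. We also have $o(\alpha)\not\subseteq Z_{i-1}$ and $D\subseteq Z_{i-1}$. Therefore $\rho(\gamma)$ contains a test of $o(\alpha)\setminus D$.

It follows that $|o(\alpha)\setminus D|$ decreases whenever $\alpha$ enters a recursive call. Each source thus occurs in at most $\tau+1$ calls. A call costs $O(\kappa|A|(\tau+\log n))$ queries outside its recursive calls, and there are at most $\kappa n$ sources. This proves termination and the query bound.

At level 0, absorption gives $\rho(\alpha)=D$, so each output class has a single row. The level of $\alpha$ is the least $i$ with $\rho(\alpha)\subseteq Z_i$. Both the level and the set $T$ are therefore monotone functions of the row. Equal rows are never separated, and a row is never placed after a strict superset. □

### 5.3 Completing the Rows

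Process the classes in sorted order. Call a source, and its row, *finished* if its class has already been processed.

**Lemma 5 (Completion).** *Let $A$ be the next class, and suppose that all finished rows are known. Let $N_A$ be the set of sources outside $A$ that are heads of hidden arcs from $A$. The row of $A$ can be found with $O(\tau|A|+\tau|N_A|(\tau+\log n))$ queries, without knowing $N_A$.*

*Proof.* Fix $\alpha\in A$. Let $R=\rho(\alpha)$, and let $U$ be the set of sites of $A$. Any source outside $A$ whose row is contained in $R$ is finished. In particular, the members of $N_A$ are finished. Put $R'=\bigcup_{\beta\in N_A}\rho(\beta)$. Then
$$R=R'\cup\bigcup_{\alpha'\in A}o(\alpha'),\tag{2}$$
so $R$ and $R'$ agree outside $U$.

Read $R$ on $U$. Let $B$ be the union of the rows of all finished sources on $U$ whose own sets lie in $R$. By absorption, $B\subseteq R$. Every source reachable from $N_A$ is finished, so $B$ contains all tests of $R'$ on $U$. We will enlarge $B$, keeping it a union of finished rows inside $R$.

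Call a known set $Z\supseteq B$ *sufficient* if $R'\subseteq Z$. One query decides this: ask whether $R$ has a test outside $Z$ at a site outside $U$. If $B$ is sufficient, then (2) holds with $B$ in place of $R'$, and we are done.

Otherwise build a chain $B=Z_0\subset\dots\subset Z_t$ without queries. At each step, add a finished row that contributes the smallest positive number of new tests. Stop when all finished rows are included. Then $t\le\tau n$ and $Z_t$ is sufficient. Binary search finds $j$ such that $Z_j$ is sufficient and $Z_{j-1}$ is not.

The call $\mathrm{Escape}(\alpha,Z_{j-1}\cup(U\times S))$ returns a source $\gamma$ at a site outside $U$. Its row lies in $R$, so it is finished. Moreover, $o(\gamma)\subseteq R'\subseteq Z_j$, and absorption gives $\rho(\gamma)\subseteq Z_j$. Since $\rho(\gamma)\not\subseteq Z_{j-1}$, the minimality of step $j$ implies
$$Z_{j-1}\cup\rho(\gamma)=Z_j.\tag{3}$$
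Replace $B$ by $B\cup\rho(\gamma)$ and repeat.

The source $\gamma$ need not belong to $N_A$, but we can charge the iteration to a member of $N_A$. Since $Z_{j-1}$ is insufficient, some $\beta\in N_A$ has $\rho(\beta)\not\subseteq Z_{j-1}$. By absorption, $o(\beta)\not\subseteq Z_{j-1}$. On the other hand, $o(\beta)\subseteq Z_j$. By (3), $\rho(\gamma)$ contains a test of $o(\beta)$ that was not in $B$.

Each iteration therefore adds to $B$ a new test of $\bigcup_{\beta\in N_A}o(\beta)$. There are at most $\tau|N_A|$ iterations, and each costs $O(\tau+\log n)$ queries. □

Theorem 2 follows from Lemmas 4 and 5, because $\sum_A|A|\le\kappa n$ and $\sum_A|N_A|\le\mu$. All steps take polynomial time.

## 6 MAPPER: FROM ACCESS REQUESTS TO SILENT EDGES

### 6.1 Design of the Mapper

We first associate a row system with a language $K\subseteq\Sigma^+$. Suppose that $P$ and $S$ are finite sets of nonempty words, and that every nonempty $w$ has representatives $[w]\in P$ and $\langle w\rangle\in S$ satisfying
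$$wv\in K\iff[w]v\in K,\qquad vw\in K\iff v\langle w\rangle\in K\qquad\text{for all }v\in\Sigma^*.$$
For a chosen $V_0\subseteq V$, take the sources $(V\times P)\cup(V_0\times\{\varepsilon\})$. The source $(z,p)$ has site $z$ and own set $\{(z,s):s\in S,\ ps\in K\}$. It has an arc to $(z',[pa])$ for every edge $(z,a,z')$ of $G$.

**Lemma 6 (Rows of a Language).** *This construction is a row system with $\kappa=|P|+1$, $\tau=|S|$ and $\mu\le\kappa m$. Its rows are*
$$\rho(z,p)=\{(y,s)\in V\times S: p\,G(z,y)\,s\text{ meets }K\}.$$

*Proof.* The formula follows by induction along paths. For absorption, suppose that $o(z,p)$ lies in a row union $Z$, and that $pws\in K$ with $w\in G(z,y)$ and $s\in S$. Then $(z,\langle ws\rangle)\in o(z,p)$. This test lies in some row $\rho(z',p')\subseteq Z$, so $p'w'ws\in K$ for some $w'\in G(z',z)$. Since $w'w\in G(z',y)$, we obtain $(y,s)\in\rho(z',p')\subseteq Z$. □

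We next extract suitable languages from $F$. Let $S$ again be the set of Section 4.1. For a set of words $C$ containing $\varepsilon$, write $F_C(X)=F(CX)$. The set $C$ will account for hidden cycles through the requester. For $W\subseteq\Sigma^+$, define
$$K(C,W)=\{w\in\Sigma^+: F_C(Y\cup\{w\})\ne F_C(Y)\text{ for some }Y\text{ with }W\subseteq Y\subseteq\Sigma^+\}.$$
These are the words that can still affect the decision once $W$ is present.

The language $K(C,W)$ is disjoint from $W$ and depends on $W$ only through $h(W)$. Membership of a nonempty word $w$ depends only on $h(w)$. For every $X\subseteq\Sigma^+$,
$$X\cap K(C,W)=\emptyset\iff F_C(Y\cup X)=F_C(Y)\text{ whenever }W\subseteq Y\subseteq\Sigma^+.\tag{4}$$
For the forward direction, add one word of $X$ for each element of $h(X)$, one at a time. For the converse, any $w\in X$ satisfies $F_C(Y\cup\{w\})=F_C(Y\cup X)=F_C(Y)$. When $W\subseteq S$, it suffices in (4) to consider $Y\subseteq S$.

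**Lemma 7 (Requests to Fresh Sinks).** *An edge $e=(x,a,y)$ on $V$ changes no request whose resource is a fresh sink if and only if the following hold for all $W\subseteq S$ and $p,s\in S$.*

(i) *For $K=K(\{\varepsilon\},W)$: if $pas\in K$, then $p\,G(x,y)\,s$ meets $K$.*

(ii) *For $K=K(G(x,x),W)$: if $as\in K$, then $G(x,y)\,s$ meets $K$.*

*Proof.* Write $C=G(x,x)$. Suppose first that $e$ changes no such request.

For (i), assume that $X=pG(x,y)s$ misses $K$. Take fresh $u$ and $r$. Draw $p$ from $u$ to $x$ and $s$ from $y$ to $r$, and draw a finite set $Y\supseteq W$ of nonempty words from $u$ to $r$. Without $e$, the answer is $F(Y\cup X)=F(Y)$. With $e$, it is $F(Y\cup X')$, where $X'=p\,(G+e)(x,y)\,s$. These answers agree for all such $Y$, so $X'$ misses $K$ by (4). In particular, $pas\notin K$.

For (ii), assume that $X=G(x,y)s$ misses $K$. Use $x$ as the requester. Draw $s$ from $y$ to a fresh $r$, and draw $Y$ from $x$ to $r$. Without $e$, the answer is $F_C(Y\cup X)=F_C(Y)$. With $e$, it is $F(C'Y\cup X')$, where $C'=(G+e)(x,x)$ and $X'=(G+e)(x,y)\,s$. Hence
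$$F_C(Y)=F(C'Y\cup X')\quad\text{for all such }Y.$$
Since $C'as\subseteq X'$, adding $as$ to $Y$ does not alter the right side. Thus $as\notin K$.

Conversely, assume (i) and (ii). By taking representatives, they hold for all $W\subseteq\Sigma^+$ and all nonempty $p,s$. Consider a request $(H,u,r)$ with $r$ a fresh sink, and put $\Gamma=G\cup H$. We may assume that $u\ne r$ and $e\notin\Gamma$. Let $X=\Gamma(u,r)$ and $X'=(\Gamma+e)(u,r)$. Let $X_0\subseteq X'$ be the set of labels of paths that use $e$ at most as their first edge.

We claim that $X'$ misses $K=K(\{\varepsilon\},X_0)$. Suppose that a path with label in $K$ uses $e$ after its first edge. This occurrence splits the label as $pas$, with $p\ne\varepsilon$. Also $s\ne\varepsilon$, since $r\ne y$. By (i), we can replace the occurrence by a path of $G$ and keep the label in $K$. Repeating this gives a word of $K\cap X_0$, which is impossible. By (4), therefore,
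$$F(Y)=F(X')\quad\text{whenever }X_0\subseteq Y\subseteq X'.\tag{5}$$

If $u\ne x$, then $X_0=X$ and we are done. If $u=x$, then $X_0=X\cup a\Gamma(y,r)$. For $s\in\Gamma(y,r)$, the set $G(x,y)s$ lies in $X$ and so misses $K(C,X)$. By (ii), $a\Gamma(y,r)$ misses $K(C,X)$ too. Finally, $X_0\subseteq CX_0\subseteq X'$ and $CX=X$. Equations (5) and (4) now give
$$F(X')=F_C(X_0)=F_C(X)=F(X).\qquad\square$$

### 6.2 Working of the Mapper

**Theorem 3 (Finding Silent Edges).** *For every fixed regular policy, all silent edges can be found deterministically with $O((n+m)\log n)$ requests, each with a probe of $O(n)$ edges, in time polynomial in $n$.*

*Proof.* For each entity $x$ and each $Y\subseteq S$, draw $Y$ from $x$ to a fresh resource and use $x$ as the requester. The answer is $F(G(x,x)Y)$. Choose a set $C_x\subseteq S\cup\{\varepsilon\}$ containing $\varepsilon$ such that $F_{C_x}$ matches these answers. One exists, by taking representatives of $G(x,x)$. Then $K(C_x,W)=K(G(x,x),W)$ for all $W$. This step takes $O(n)$ requests.

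For each of the constantly many pairs $(C,W)$ with $\varepsilon\in C\subseteq S\cup\{\varepsilon\}$ and $W\subseteq S$, apply Lemma 6 with
$$K=K(C,W),\qquad P=S,\qquad V_0=\{x:C_x=C\}.$$
A pool query $((z,p),T)$ asks whether
$$X=\bigcup_{(y,s)\in T}p\,G(z,y)\,s$$
meets $K$. By (4), it suffices to obtain $F_C(Y\cup X)$ for every $Y$ with $W\subseteq Y\subseteq S$. To do so, take a fresh resource $r$ and draw $s$ from $y$ to $r$ for each $(y,s)\in T$. Then proceed as follows.

- If $p\ne\varepsilon$, use a fresh requester $u$. Draw $Cp$ from $u$ to $z$, and draw $CY$ from $u$ to $r$.
- If $p=\varepsilon$, use $z$ as the requester, and draw $Y$ from $z$ to $r$.

The path labels are $C(Y\cup X)$ in the first case and $G(z,z)(Y\cup X)$ in the second. Since $C_z=C$ in the second case, both answers equal $F_C(Y\cup X)$.

Each pool query thus costs $O(1)$ requests. Theorem 2 recovers all rows within the stated bound, and these rows decide conditions (i) and (ii) for every edge. Reversing all edges and words, and exchanging requester and resource, handles requests from fresh origins. By Lemma 2(b), an edge is silent exactly when it changes no request of either kind. □

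## 7 FORMAL ANALYSIS OF THE INFERENCE FRAMEWORK

Sections 7.1–7.3 complete the proof of Theorem 1.

### 7.1 Correctness and Request Complexity

Let $G^+\supseteq G$ be the set of silent edges, obtained from Theorem 3. For an ordered pair $(x,y)$, let $G^{xy}$ be $G^+$ without its edges from $x$ to $y$. Let $E_{xy}$ be the unknown set of edges of $G$ from $x$ to $y$. By Lemma 1(a),
$$G\ \text{ and }\ G^{xy}\cup E_{xy}\ \text{ agree on every request }(H,x,y).\tag{6}$$

Call $(x,y)$ *open* if some edge of $G^+$ from $x$ to $y$ changes a request $(H,x,y)$ for the known graph $G^{xy}$. By Lemma 2(a), the resolver can find the open pairs in polynomial time without requests.

Suppose that $(x,y)$ is not open. Treating $E_{xy}$ as part of the probe and applying (6), we see that no silent edge from $x$ to $y$ changes a request $(H,x,y)$ for $G$. All these edges are therefore redundant.

Suppose that $(x,y)$ is open. For each silent edge $e$ from $x$ to $y$, the resolver compares the answers to $(H,x,y)$ and $(H+e,x,y)$ over all basic probes $H$ on $\{x,y\}$. By Lemma 2(a), these $O(1)$ requests decide whether $e$ is redundant.

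Every redundant edge is silent, so we have computed $\overline G$. It is equivalent to $G$ by Lemma 1(b).

It remains to count open pairs. Suppose that $(x,y)$ is open, that $x\ne y$, and that $G$ has no edge between $x$ and $y$. Then $E_{xy}=\emptyset$, and (6) shows that some silent edge from $x$ to $y$ is not redundant. Hence $F$ is shielding.

A non-shielding policy thus has at most $n+2m$ open pairs, and the total cost is $O((n+m)\log n)$. For any policy, the total cost is $O(n^2+m\log n)$. This is $O(n^2)$ in the range of Theorem 1.

### 7.2 Optimality

**Lemma 8 (Counting Bound).** *For every non-constant regular policy and $n\le m\le n^{2-\delta}$, inference with success probability $2/3$ requires $\Omega(m\log n)$ requests.*

*Proof.* Since $F$ is non-constant, there are a finite $Y\subseteq\Sigma^+$, a label $a$ and a word $s$ with $F(Y)\ne F(Y\cup\{as\})$. Split $V$ into two halves. Consider the graphs consisting of $m$ edges labeled $a$ from the first half to the second.

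Given $x$ in the first half and $y$ in the second, draw $s$ from $y$ to a fresh $r$, or take $r=y$ if $s=\varepsilon$. Draw $Y$ from $x$ to $r$. The answer for $(x,r)$ tells whether $(x,a,y)$ is present. These graphs are therefore pairwise inequivalent.

For each setting of its random bits, a learner making at most $Q$ requests has at most $2^Q$ possible outputs. Averaging over the graphs gives
$$2^Q\ge\tfrac23\binom{\lfloor n^2/4\rfloor}{m},$$
and hence $Q=\Omega(m\log n)$. □

**Lemma 9 (Quadratic Bound).** *For every shielding policy, inference with success probability $2/3$ requires $\Omega(n^2)$ requests, even on graphs with at most $n$ edges.*

*Proof.* Fix a graph $G_0$ and an edge $(x,a,y)$ as in Definition 4. Form $G_t$ by replacing $x$ with copies $x_1,\dots,x_t$ and $y$ with copies $y_1,\dots,y_t$. Each copy inherits the self-loops of its original and its edges to and from the remaining vertices. Since $x$ and $y$ are nonadjacent, $G_t$ has $O(t)$ vertices and edges.

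Every path of $G_t$ projects to a path of $G_0$, and every pair $(x_i,y_j)$ lies in a copy of $G_0$. The pair therefore has the same profile as $(x,y)$. By Lemma 2(c), $e_{ij}=(x_i,a,y_j)$ is silent and non-redundant for $G_t$.

The graphs $G_t$ and $G_t+e_{ij}$ are inequivalent, but only requests with the pair $(x_i,y_j)$ distinguish them. On $G_t$, the learner must therefore use each of these pairs with probability at least $1/3$. Its expected number of requests is at least $t^2/3$. Choose $t=\Theta(n)$ so that all these graphs have at most $n$ vertices and edges, and pad with isolated entities. □

### 7.3 Recognizing Shielding Policies

**Proposition 1 (Recognition).** *It is decidable whether a regular policy is shielding. If no $L_i$ contains a one-letter word, then the policy is not shielding.*

*Proof.* Compute a finite set $S_2$ of words of length at least two that represents every image under $h$ of such words. Given a witness $G,x,y,a$ for Definition 4, build a new graph as follows. For $t,t'\in\{x,y\}$, draw from $t$ to $t'$ one representative of each image of a nonempty word in $G(t,t')$. Use $S$ when $t=t'$ and $S_2$ otherwise.

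The profile is unchanged, and $x$ and $y$ remain nonadjacent. By Lemma 2(c), the new graph is again a witness. There are finitely many graphs of this form, and Lemma 2(c) lets us check each of them.

For the second assertion, let $e=(x,a,y)$ be silent with $x\ne y$. Consider any $\Gamma=G\cup H$ that does not contain $e$. Put $X=\Gamma(x,y)$ and $X'=(\Gamma+e)(x,y)$. Define three subsets of $X'$ by restricting the paths:

- for $X_0$, the path uses $e$ at most as its first edge;
- for $X_1$, the path does not end with $e$;
- for $X_2$, both restrictions hold.

Add to $\Gamma$ a fresh sink $r'$ that copies the incoming edges of $y$. Then add a fresh origin $u'$ that copies the resulting outgoing edges of $x$, together with the edge $(u',a,y)$. Silence, applied to the pairs $(u',y)$, $(x,r')$ and $(u',r')$, gives respectively
$$F(X_0)=F(X'),\qquad F(X)=F(X_1),\qquad F(X_2)=F(X_1).$$
We have $X_0=X_2\cup\{a\}$, and $a$ lies in no $L_i$. Thus $F(X_0)=F(X_2)$, which gives $F(X)=F(X')$. Hence $e$ is redundant. □

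This completes the proof of Theorem 1.

### 7.4 Necessity of the Assumptions

**Proposition 2 (Weaker Learners).** *Determining the access matrix with success probability $2/3$ requires $\Omega(n^2)$ requests in each of the following settings.*

(a) *Probes are forbidden, the policy is any fixed non-constant regular policy, and $G$ has $O(1)$ edges.*

(b) *Probes are allowed, the policy is $\{ab\}$, and $G$ has $O(n)$ edges, but two entities cannot be mentioned in requests.*

*Proof.* (a) Choose a finite $Y\subseteq\Sigma^+$ with $F(Y)\ne F(\emptyset)$, and draw it between two distinct vertices. Embed this constant-size acyclic graph at random in $V$. Its access matrix differs from that of the empty graph, but only at pairs of distinct embedded vertices. A given request hits such a pair with probability $O(1/n^2)$.

(b) Call the two entities roles, and split the others equally into users and resources. With $a$-edges from users and $b$-edges to resources, one role can grant all user–resource pairs. Two roles can grant all pairs except a chosen $(x,y)$: one omits $x$ and the other omits $y$. A path labeled $ab$ that uses a hidden edge must consist of two hidden edges. Only requests for $(x,y)$ therefore distinguish the two graphs, and the argument of Lemma 9 applies. □

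## 8 APPLICATION TO POLICY DFAS AND RULE LISTS

The constants in Theorem 1 can be large, since the mapper enumerates subsets of $S$. Path policies admit a simpler mapper and an explicit shielding criterion.

### 8.1 Explicit Bounds

Let $L$ be a path policy. Call $e=(x,a,y)$ *masked* in a context $(p,s)\in\Sigma^*\times\Sigma^*$ if $pas\notin L$ or $p\,G(x,y)\,s$ meets $L$. The context $(\varepsilon,\varepsilon)$ is *trivial*.

**Lemma 10 (Path Policies).** *An edge is redundant exactly when it is masked in every context. It is silent exactly when it is masked in every nontrivial context. The policy $L$ is shielding exactly when some one-letter word $a\in L$ has the following property: for every nontrivial $(p,s)$ with $pas\in L$, there is a word $w\notin L$ with $|w|\ge2$ and $pws\in L$.*

*Proof.* Suppose that $e$ is not masked in $(p,s)$. Draw $p$ from a fresh requester to $x$, and draw $s$ from $y$ to a fresh resource. When a word is empty, use the endpoint itself. The edge changes this request, and its pair is $(x,y)$ only for the trivial context.

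Conversely, suppose that $e$ changes a request. Take an accepted path with the fewest uses of $e$. Any occurrence of $e$ gives a context in which it is not masked, since otherwise that occurrence could be replaced by a path of $G$. The context is nontrivial if the pair is not $(x,y)$.

Thus a witness for shielding has $a\in L$ and $G(x,y)\cap L=\emptyset$, and $G(x,y)$ supplies the required words $w$. Conversely, if such words exist, finitely many suffice, one for each image under $h$. Drawing them from $x$ to $y$ gives a witness. □

**Example 3 (Classification).** In the medical records policy, no longer word can replace *owns* after *assists.treats*. The policy is therefore not shielding. The three contexts within its longest rule show that $\overline G$ is $G$ together with all *assists* self-loops, so every other relationship is recovered exactly. The recursive policy $a^+$ is not shielding either. The policy $\{a,ab\}$ is not shielding, whereas $\{a,ab,ccb\}$ is.

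**Theorem 4 (Polynomial Dependence on the Policy).** *Let $L$ be a known non-shielding path policy. Suppose that $L$ and its reversal are given by DFAs with at most $q$ states each. Then $\overline G$ can be computed with*
$$O\big((q^3n+q^2m)(q+\log n)\big)$$
*requests, where the constant is absolute, in time polynomial in $q$, $|\Sigma|$ and $n$.*

*Proof.* Apply Lemma 6 with $K=L$ and $V_0=V$. Let $P$ contain a shortest nonempty word for each state that a nonempty word reaches. Obtain $S$ in the same way from the DFA for the reversal, reversing the words. Then $\kappa\le q+1$ and $\tau\le q$.

Each pool query is a single request, obtained by drawing its prefix and suffixes. Theorem 2 decides masking in all contexts with $s\ne\varepsilon$. The reversed construction handles $p\ne\varepsilon$. This gives $G^+$.

By Lemma 10, a silent edge $(x,a,y)$ is redundant unless $a\in L$ and $G$ denies $(\emptyset,x,y)$. Suppose that $a\in L$. If $G^{xy}$ permits this request, so does $G$, by (6) and monotonicity. Otherwise $(x,y)$ is open, and we submit the request. There are at most $n+2m$ open pairs. □

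### 8.2 Learning the Policy and the Graph Together

**Corollary 1 (Unknown Rule List).** *Suppose that the policy is an unknown rule list of total length $\ell\ge1$. The learner knows only $V$, $\Sigma$ and a bound $N$ on rule length. It can learn the rules exactly with at most $N+|\Sigma|\ell$ requests. If the list is not shielding, a further $O((\ell^3n+\ell^2m)(\ell+\log n))$ requests determine $\overline G$ and the entire access matrix. No equivalence oracle is used.*

*Proof.* For $|p|\le j\le N$, a path of fresh vertices with parallel edges realizes the set $p\Sigma^{j-|p|}$. One request therefore decides whether some rule of length $j$ begins with $p$. For each $j\ge1$, start with $p=\varepsilon$ and extend each successful proper prefix by every label. There are at most $\ell$ such pairs $(j,p)$ in total. The tries of the rules and of their reversals give DFAs with at most $\ell+2$ states, so Theorem 4 applies. □

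### 8.3 Counting Writes

For some policies, the number of relationships written can be kept near-linear too.

**Proposition 3 (Few Writes).** *Fix a path policy $L$. Suppose that every label $a$ occurring in a word of $L$ has a nontrivial context $(p,s)$ such that $pas\in L$, but $pws\notin L$ whenever $|w|\ge2$. Then $\overline G$ can be found with $O((n+m)\log n)$ requests. Each request uses one common probe of $O(n\log n)$ edges and $O(1)$ additional edges.*

*Proof.* Edges whose label occurs in no word of $L$ are redundant. Consider another label $a$ with its context $(p,s)$. By symmetry, assume that $s\ne\varepsilon$.

Arrange $V$ as the leaves of a balanced binary tree. For each tree node, put a fresh sink in the common probe and draw $s$ to it from every leaf below that node. These paths do not affect requests to other resources. In the symmetric case, the paths leave fresh origins and do not affect other requesters.

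For each $x$, draw $p$ to $x$ from a fresh requester, or use $x$ itself if $p=\varepsilon$. Descend the tree to list all $y$ for which $pG(x,y)s$ meets $L$. By assumption, every such $y$ is $x$ or an out-neighbor of $x$. We therefore list at most $n+m$ pairs with $O((n+m)\log n)$ requests.

By Lemma 10, every redundant $a$-edge joins a listed pair. For each listed pair, test masking in the constantly many contexts that are distinct under $h$. □

The hypothesis holds for the medical records policy, using the contexts within its longest rule.

## 9 CONCLUSION

We determined the number of probing requests needed to infer a system graph on known entities. For every fixed non-constant regular policy and $n\le m\le n^{2-\delta}$, it is $\Theta(m\log n)$ or $\Theta(n^2)$. The quadratic case arises only from direct relationships that no request about another pair can detect. In all other cases, the complete authorization behavior can be recovered exactly, without an equivalence oracle, at a constant number of requests per bit of the graph's edge list. An adversary with unrestricted probing power can do the same.

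Several questions remain open. We have not determined the optimal cost when probes have bounded size, or when writes are counted for general policies. We also do not know whether the dichotomy extends to inverse relationships or to conjunctions nested inside recursion.
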